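\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{A Critical Constant for the Heavy Traffic Condition in Energy-Efficient Job Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study energy-efficient job assignment in a large server farm in which each job type can use only some of the servers, job sizes are exponential, and no job may be rejected while an available server has room. Fu and Moran stated that their priority policy, PAS, is asymptotically optimal under a heavy traffic condition. That condition amounts to requiring that a ratio of capacity to demand, which we call the level, be at most $1$. We show that the statement is false, already for two job types, and that the number $1$ must be replaced by an absolute constant $\alpha^*$ with $0.090<\alpha^*<0.322$. At levels below $\alpha^*$, every policy keeps almost all servers busy, so every policy is asymptotically optimal. For each $\alpha>\alpha^*$, there are farms of level at most $\alpha$, with suitable power consumption rates, on which PAS loses an arbitrarily large factor at infinitely many scales. On farms of level at most $\alpha$ it is also NP-hard to approximate the limiting optimal energy efficiency within any constant factor. Thus, apart from the critical value itself, a bound on the level guarantees the optimality of PAS only when it guarantees the optimality of all policies. The lower bound on $\alpha^*$ also gives a stability condition for all size-blind work-conserving disciplines in redundancy systems with independent exponential copies. The exact value of $\alpha^*$ remains open.
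\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ata} centers in the United States used about 70 billion kWh of electricity in 2014~\cite{shehabi}, much of it in servers. A dispatcher can affect this consumption by choosing which server receives each job. Its choice is limited in two ways: location and function make only some servers available to a given job, and fairness forbids rejecting a job that an available server could take.

Fu and Moran~\cite{fm} introduced a model with both limitations. Its objective is energy efficiency, the ratio of throughput to power consumption. Their policy, \emph{Priorities accounting for Available Servers} (PAS), ranks the servers once and gives each job the best available server that has room. For exponential job sizes, they stated that PAS becomes optimal as the server numbers and arrival rates grow in proportion, provided that there is one job type or that a \emph{heavy traffic condition} holds.

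That condition has a simple meaning. Divide the capacity of each server group among the job types that can use it, in proportion to their arrival rates. For each type, take the ratio of the capacity it receives to its arrival rate. We call the largest of these ratios the \emph{level} of the farm. The heavy traffic condition holds at every scale exactly when the level is at most $1$. We ask which bound on the level really guarantees the optimality of PAS, and whether another method could go further.

The primary contribution of this paper is to show that one constant $\alpha^*$ answers both questions, and that
\begin{equation}\label{eq:bounds}
0.0901\ldots=\frac{5\sqrt5-11}{2}\ \le\ \alpha^*\ \le\ \frac{16}{25}\,e^{-11/16}=0.3218\ldots
\end{equation}
All our results assume exponential job sizes. Below $\alpha^*$, every policy is asymptotically optimal. Under any bound on the level that exceeds $\alpha^*$, and with unrestricted power consumption rates, PAS can lose an arbitrarily large factor at infinitely many scales. Under the same bound, the limiting optimal efficiency is NP-hard to approximate within any constant factor. Unless $\mathrm P=\mathrm{NP}$, no relaxation that can be solved in polynomial time is then tight, even up to a constant factor.

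There are two secondary contributions.
\begin{itemize}
\item We give a counterexample of level $0.95$ with only two job types and four server groups.
\item At levels up to the lower bound in \eqref{eq:bounds}, we give explicit upper and lower bounds, of the same order, on the probability that a server is idle. They hold for every policy and every scale. The same proof bounds queue lengths in redundancy systems.
\end{itemize}
We do not determine $\alpha^*$ exactly, and our counterexamples do not concern the case of one job type.

Section~\ref{sec:related} reviews related work. Sections~\ref{sec:model} and~\ref{sec:problem} define the model and the optimization problem. Section~\ref{sec:pas} gives the small counterexample, Section~\ref{sec:threshold} contains the main results, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Other Related Work}\label{sec:related}

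The analysis in~\cite{fm} extends the single-type work~\cite{fu2016} and rests on Whittle relaxation~\cite{whittle} and on the method of Weber and Weiss~\cite{ww}. The same relaxation of the no-rejection rule was later used for servers with several power modes~\cite{fu2021}. For standard restless bandits, a linear program gives the limiting optimum under weak assumptions~\cite{hong}, although finite instances are PSPACE-hard~\cite{pt}. Our hardness result concerns the limit itself. Yan and Varma~\cite{yan} prove NP-hardness for a different model, dynamic matching with abandonment.

The vacancies of a heavily loaded farm behave like the customers of a redundancy system with independent exponential copies, with the job types acting as servers. In such systems, first-come-first-served has the largest possible stability region~\cite{gardner,bonald}; see~\cite{survey} for a survey. Anton \emph{et al.}~\cite[Sec.~4.2]{anton} gave a three-server priority example, with a drift calculation indicating instability at loads above about $0.91$. Their load corresponds to our level. This is the closest precedent for our negative results, and our small counterexample uses the same mechanism. We know of no earlier positive absolute bound on the level that stabilizes all work-conserving disciplines on all compatibility graphs.

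Our lower bound on $\alpha^*$ borrows the idea of summing over witnesses from the proof of the local lemma by Moser and Tardos~\cite{mt}. Here the witnesses overlap in continuous time, and most of the work goes into accounting for the overlap. Our upper bound starts from a tree recursion of the kind used by Shearer~\cite{shearer}. A well-known model for a probabilistic threshold that is also a computational one is Sly's theorem on independent sets~\cite{sly}.

\section{Model}\label{sec:model}

We use the model of~\cite{fm}. A \emph{farm} has a finite set $\J$ of job types and a finite set $\K$ of server groups. Type $j$ can use the groups in a nonempty set $\K_j$. We assume that $\J_k=\{j:k\in\K_j\}$ is nonempty for every $k$.

At \emph{scale} $h\in\{1,2,\ldots\}$, jobs of type $j$ arrive in a Poisson process of rate $h\lambda_j>0$, and their sizes are independent and exponential with mean one. Group $k$ has $hR_k$ servers. Each of them holds at most $B_k\ge1$ jobs and works at total rate $\mu_k>0$ when busy. It consumes power $\varepsilon_k$ when busy and $\varepsilon_k^0$ when idle, where $\varepsilon_k>\varepsilon_k^0\ge0$. All parameters are rational, so a farm is a finite input. A group is \emph{full} when all its buffers are full. Write
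\[
c_k=R_k\mu_k,\qquad \Lambda_k=\sum_{j\in\J_k}\lambda_j,\qquad \Gamma=\sum_{k\in\K}c_k .
\]
We call $c_k$ the \emph{capacity} of group $k$. A group introduced only by its capacity has $R_k=B_k=1$.

\emph{From now on, time is measured in units of $1/h$.} Type $j$ then arrives at rate $\lambda_j$. Each server of group $k$ has an independent Poisson clock of rate $\mu_k/h$, and completes a job at each \emph{tick} of this clock at which it is busy. The ticks of the whole group have rate $c_k$. Multiplying all $\lambda_j$ and $\mu_k$ by one factor only changes the unit of time.

\section{Stochastic Optimization Problem}\label{sec:problem}

A \emph{policy} $\phi$ at scale $h$ chooses an available server with room, as a function of the type of the arriving job and the current buffer contents. The job is blocked if and only if all its available groups are full. A long enough run of ticks empties the farm from any state. Hence there is a unique stationary distribution, and a stationary version whose state is a function of past arrivals and ticks. Probabilities refer to this version unless we say otherwise.

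Let $x_k$ be the mean fraction of busy servers in group $k$. We often use the following facts: Poisson arrivals see the stationary distribution, group $k$ admits jobs at rate $c_kx_k\le c_k$, and $\Pb\{k\text{ is full}\}\le x_k$.

The \emph{energy efficiency} of $\phi$, its optimum, and the limiting optimum are
\[
\eta_h^\phi=\frac{\sum_kc_kx_k}{\sum_kR_k\bigl(\varepsilon_k^0+(\varepsilon_k-\varepsilon_k^0)x_k\bigr)},\qquad
\eta_h^*=\max_\phi\eta_h^\phi,\qquad \eta^*=\limsup_{h\to\infty}\eta_h^* .
\]

The \emph{level} of a farm is $\max_ja_j$, where
\[
a_j=\sum_{k\in\K_j}\frac{c_k}{\Lambda_k}.
\]
The heavy traffic condition~\cite[Condition~1]{fm} requires $A_j\le1$ for all $j$. Here $A_j$ is the mean number of servers that have room and are available to type $j$, when every server is offered all the traffic that it can serve. Let $\pi_k$ be the stationary distribution of such a server in group $k$. Flow balance gives $h\Lambda_k(1-\pi_k(B_k))=\mu_k(1-\pi_k(0))$, so
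\[
A_j=\sum_{k\in\K_j}\frac{c_k}{\Lambda_k}\bigl(1-\pi_k(0)\bigr).
\]
This is less than $a_j$ and tends to $a_j$ as $h\to\infty$. The condition therefore holds at all scales if and only if the level is at most $1$.

A farm is \emph{saturating} if $\min_\phi x_k\to1$ as $h\to\infty$ for every group $k$. Define
\begin{equation}\label{eq:alphastar}
\alpha^*=\sup\{\alpha\ge0:\text{ every farm of level at most $\alpha$ is saturating}\}.
\end{equation}

We will show that groups have room by comparing them with simple queues. Fix a group $k$, a bounded time interval, and a finite set of \emph{service times} that includes all times in the interval at which a job enters group $k$. The \emph{comparison queue} starts at zero, rises by one at each tick of group $k$, and falls by one at each service time at which it is positive.

\begin{lemma}\label{lem:compare}
If no server of group $k$ ticks twice in the interval, then group $k$ is not full whenever its comparison queue is positive.
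\end{lemma}
\begin{IEEEproof}
Count the servers that have ticked since the start of the interval and currently have room. This count rises by one at each tick and falls by at most one at each admission. It is therefore never below the comparison queue.
\end{IEEEproof}

On an interval of fixed length, the hypothesis fails with probability $O(1/h)$. In every application we let $h\to\infty$ first, so we do not mention it again.

\section{Priority-Style Policy}\label{sec:pas}

PAS ranks the groups in decreasing order of $\mu_k/(\varepsilon_k-\varepsilon_k^0)$ and sends each job to the first available group that is not full. The choice of server within a group plays no role below. The next lemma turns statements about one group into statements about energy efficiency.

\begin{lemma}\label{lem:power}
Consider a farm of level at most $1$, a ranking of its groups with last group $G$, and a rational $\zeta>0$. One can compute, in polynomial time, positive power consumption rates such that PAS follows this ranking and, for all $h$ and $\phi$,
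\begin{equation}\label{eq:power}
x_G\le\Gamma/\eta_h^\phi\le2(x_G+\zeta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $b_j$ be the blocking probability of type $j$. For $j\in\J_k$ we have $b_j\le\Pb\{k\text{ is full}\}\le x_k$. Hence
\[
\sum_kc_k(1-x_k)\le\sum_k\frac{c_k}{\Lambda_k}\sum_{j\in\J_k}\lambda_j(1-b_j)=\sum_ja_j\lambda_j(1-b_j)\le\sum_kc_kx_k,
\]
so the throughput $\sum_kc_kx_k$ lies in $[\Gamma/2,\Gamma]$. Set all idle powers to $\theta>0$, set $\varepsilon_G=\theta+1/R_G$, and set $\varepsilon_k=\theta+i\theta\mu_k$ if $k\ne G$ has rank $i$. For small $\theta$, PAS follows the ranking and the denominator of $\eta_h^\phi$ lies in $[x_G,x_G+\zeta]$.
\end{IEEEproof}

\begin{proposition}\label{prop:small}
Consider the farm of level $0.95$ given by
\[
\lambda_1=\lambda_2=20,\quad \K_1=\{1,2\},\quad\K_2=\{2,3,4\},\quad (R_1,R_2,R_3,R_4)=(9,20,8,1),\quad \mu_k=B_k=1 .
\]
For every $C$, there are positive power consumption rates for which $\eta_h^*\ge C\eta_h^{\rm PAS}$ for all large $h$. With these rates, both blocking probabilities under PAS are at least $1/20$ at every scale.
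\end{proposition}

The proof is in Appendix~\ref{app:small}. The better policy lets type~2 displace type~1 from the shared group, so that the costly group~4 is almost never needed.

The example also locates the gap in~\cite{fm}. There, blocking is written as the positive part of a variable $\overline a_j$, and the relaxation bounds $(\E\overline a_j)^+$ by $1-A_j$. The blocking probability is $\E[(\overline a_j)^+]$, which can be larger. In the example, $1-A_1\to0.05$, whereas the better policy blocks type~1 with probability above $0.16$ for large $h$.

An unbounded loss needs a group whose idle power is small compared with its busy power. Indeed, if $\varepsilon_k^0\ge\theta\varepsilon_k$ for all $k$ and the level is at most $1$, the throughput bound in the proof of Lemma~\ref{lem:power} puts every policy within a factor $2/\theta$ of the optimum. Appendix~\ref{app:small} shows that PAS can remain suboptimal even when idle power dominates.

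\section{Threshold Analysis}\label{sec:threshold}

Write $\alpha_0=(5\sqrt5-11)/2$ and $\alpha_1=\frac{16}{25}e^{-11/16}$.

\subsection{Saturation under Every Policy}

It is not obvious that $\alpha^*>0$. A type with a small arrival rate may share many groups with much larger types. Its jobs can be absorbed by those groups whenever the larger types are being absorbed elsewhere, and this effect can be passed along arbitrarily long chains. The next result shows that the effect stays bounded at small levels, whatever the number of types and the ratios of their rates.

\begin{proposition}\label{prop:lower}
If the level is at most $\alpha_0$, then for every scale $h$, every policy and every server of group $k$,
\begin{equation}\label{eq:idle}
\Bigl(\frac{\mu_k}{\mu_k+h\Lambda_k}\Bigr)^{B_k}\le\Pb\{\text{the server is idle}\}\le\Bigl(\frac{(2+\sqrt5)\mu_k}{h\Lambda_k}\Bigr)^{B_k}.
\end{equation}
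In particular, $\alpha^*\ge\alpha_0$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Let
\[
\eta_{\rm sat}=\Gamma\Big/\sum_kR_k\varepsilon_k
\]
be the efficiency when all servers are busy, and let $B=\min_kB_k$. At levels up to $\alpha_0$, \eqref{eq:idle} gives $|\eta_h^\phi-\eta_{\rm sat}|=O(h^{-B})$ uniformly in $\phi$. This order is attained. If all ratios $\mu_k/\varepsilon_k$ are equal and all idle powers are positive, then $\eta_{\rm sat}-\eta_h^\phi$ has the order of $\sum_kR_k\varepsilon_k^0(1-x_k)$, which is $h^{-B}$. So efficiency need not converge exponentially fast under any policy. This does not conflict with the exponential bound of~\cite[Proposition~2]{fm}, which concerns deviations of a fixed size.

The proof also applies to redundancy systems. In such a system, customers of class $k$ arrive in a Poisson process of rate $c_k$ and place a copy at each server $j\in\J_k$. Server $j$ has speed $\lambda_j$. Copy sizes are independent and exponential with mean one, and a customer leaves as soon as one of its copies is completed.

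\begin{corollary}\label{cor:red}
Suppose that a redundancy system has $a_j\le\alpha_0$ for all $j$ and starts empty. Under every work-conserving discipline that does not look at copy sizes, the mean number of class-$k$ customers is at most $(2+\sqrt5)c_k/\Lambda_k$ at all times.
\end{corollary}

When the servers are identical and each customer chooses $d$ of them uniformly, $a_j$ is the load. The corollary then covers loads up to $0.09$ for every $d$, whereas comparison with a system that completes all copies covers loads below $1/d$.

\subsection{Failure of Saturation}\label{sec:link}

Our remaining results use one construction. Take a farm $F$, a policy for each scale, and a type $d$, normalized so that $\lambda_d=1$. The \emph{linked farm} $F[n,\ell,\lambda_0]$ consists of:
\begin{itemize}
\item $n$ disjoint copies of $F$, in which the copies of type $d$ are called $d_1,\ldots,d_n$;
\item a new type $0$ of rate $\lambda_0$;
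\item new groups $L_1,\ldots,L_n$ of capacity $\ell$, called \emph{links}, where $L_i$ is available to types $d_i$ and $0$.
\end{itemize}
Each $a_{d_i}$ exceeds $a_d$ by at most $\ell$, we have $a_0\le n\ell$, and the other $a_j$ are unchanged.

Under the \emph{linked policy}, each copy runs the given policy. A job of type $d_i$ tries $L_i$ only if its own copy would block it. Type $0$ tries the links before any group that we later make available to it. Thus the copies evolve independently, and are unaffected by the links and by type $0$.

\begin{proposition}\label{prop:upper}
For every $\alpha>\alpha_1$, there are a farm of level less than $\alpha$, a group $G$ and a sequence of policies with $\limsup_hx_G<1$. In particular, $\alpha^*\le\alpha_1$.
\end{proposition}

The proof, in Appendix~\ref{app:upper}, iterates the construction. It tracks the mean time $s$ since the last blocked job of a chosen type, in units of that type's mean interarrival time. Links alone raise $s$ to nearly $e^{\alpha s}$, and this recursion diverges when $\alpha>1/e$. Adding a private group for type $0$ at each step makes blocking more bursty, and lowers the threshold from $1/e$ to $\alpha_1$.

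\subsection{The Dichotomy}

Any failure of saturation, however slight, can be amplified into a job type that is almost never blocked.

\begin{lemma}\label{lem:shield}
Let $\alpha^*<\alpha\le1$. There are a farm $F$ with a type $d$ and policies, rationals $\beta\in(0,\alpha/2)$ and $\delta\in(0,1)$, and an infinite set $H$ of scales, with the following property. For every $n$, the farm $F_n=F[n,\beta/n,\beta/(2n)]$ has level less than $\alpha$ and $a_0\le\beta$, and under the linked policy, for every $\tau>0$,
\begin{equation}\label{eq:shield}
\limsup_{h\in H}\ \Pb\{\text{at some time in $[-\tau,0]$ all links are full}\}\le(1-\delta)^n .
\end{equation}
If $\alpha>\alpha_1$, then $H$ can be taken to contain all large scales.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:alphastar}, some farm $F$ of level less than $\alpha$ is not saturating. So there are a group $k$, a number $\delta>0$, an infinite set $H$ and policies such that $1-x_k\ge2\delta$ for $h\in H$. If $\alpha>\alpha_1$, take these from Proposition~\ref{prop:upper}. Choose $d\in\J_k$, and choose $\beta<\alpha/2$ so that the level of $F$ plus $\beta$ is less than $\alpha$. The bounds on the $a_j$ follow.

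For $h\in H$, the fraction of idle servers in group $k$ is at least $\delta$ with probability at least $\delta$. Fix $T>\tau$. With probability at least $1-(1-\delta)^n$, some copy has at least $\delta h$ idle servers in group $k$ at time $-T$. Let $i$ be the first such copy. With probability tending to one, fewer than $\delta h$ jobs arrive in $[-T,0]$. Copy $i$ then blocks no job of type $d_i$, so only jobs of type $0$ enter $L_i$.

The comparison queue of $L_i$, served at the type-$0$ arrivals, has an arrival rate twice its service rate. It is positive throughout $[-\tau,0]$ with probability tending to one as $T\to\infty$. Lemma~\ref{lem:compare} gives \eqref{eq:shield}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, which has exponential job sizes, $\alpha_0\le\alpha^*\le\alpha_1$, and the following hold.
\begin{enumerate}
\item[(i)] If a farm has level less than $\alpha^*$, then $\eta_h^\phi\to\eta_{\rm sat}$ uniformly in $\phi$. Thus every sequence of policies is asymptotically optimal.
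\item[(ii)] For every $\alpha>\alpha^*$ and every $C$, there is a farm of level at most $\alpha$ with $\eta_h^*\ge C\eta_h^{\rm PAS}$ for infinitely many $h$. If $\alpha>\alpha_1$, the farm can be chosen so that this holds for all large $h$.
\item[(iii)] For every fixed $\alpha>\alpha^*$, it is NP-hard to approximate $\eta^*$ within any constant factor on farms of level at most $\alpha$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The bounds are Propositions~\ref{prop:lower} and~\ref{prop:upper}, and (i) is immediate from \eqref{eq:alphastar}. In (ii) and (iii) we may assume $\alpha\le1$.

For (ii), add to $F_n$ a group $G$ of capacity $\beta\lambda_0$ that is available only to type $0$. The level stays below $\alpha$, since $a_0\le2\beta$. Apply Lemma~\ref{lem:power} with the links ranked first and $G$ last.

Under the linked policy, $\beta x_G\le\Pb\{\text{all links are full}\}$, so $\limsup_{h\in H}x_G\le(1-\delta)^n/\beta$. Under PAS, $L_i$ is the first choice of type $d_i$, which has rate $1$. Flow balance gives $\Pb\{L_i\text{ is not full}\}\le\beta/n$. All links are therefore full with probability at least $1-\beta\ge1/2$. Hence $\beta x_G\ge1/2-x_G$, and so $x_G\ge1/3$. By \eqref{eq:power},
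\[
\liminf_{h\in H}\frac{\eta_h^*}{\eta_h^{\rm PAS}}\ge\frac{1}{6\bigl((1-\delta)^n/\beta+\zeta\bigr)},
\]
which exceeds $C$ for large $n$ and small $\zeta$.

Part (iii) is proved in Appendix~\ref{app:hard}.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the heavy traffic condition of~\cite{fm} does not imply the asymptotic optimality of PAS. For exponential job sizes, the implication becomes true if the bound $1$ on the level is replaced by any number below $\alpha^*$, for example $0.09$. All policies are then asymptotically optimal. With any bound above $\alpha^*$, PAS has no constant-factor guarantee over all power consumption rates, and even the value of the limiting optimum is hard to approximate. A guarantee that distinguishes PAS from other policies must therefore use more than a bound on the level, except possibly at $\alpha^*$ itself. The exact value of $\alpha^*$ within \eqref{eq:bounds}, and the behavior at that value, remain open.

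\appendices

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

Let $\phi$ and $\psi$ be the priority policies with rankings $(2,3,1,4)$ and $(1,2,3,4)$, respectively.

\emph{Policy $\phi$.} Let $V_k$ be the number of idle servers in group $k$. Let $Z$ be either $V_2/40+V_1/20$ or $V_2/40+(V_3+V_4)/20$. Ticks raise $Z$ at mean rate at most $0.95$, and arrivals lower it at mean rate $1$ whenever $Z>0$. The jump sizes and the total jump rate are bounded independently of $h$. Since $Z^2$ has zero mean drift in stationarity, $\E Z=O(1)$. Thus $x_k\to1$ for all $k$.

Group~2 is offered traffic at rate $40$ and has capacity $20$, so it is full with probability at least $1/2$. Each type therefore passes it at rate at least $10$, and has remaining capacity $9$. So both blocking probabilities are at least $1/20$.

\emph{Policy $\psi$.} On $[-T,0]$, define comparison queues for groups 1, 2 and 3 as follows:
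\begin{itemize}
\item $Q_1$ is served at the type-1 arrivals;
\item $Q_2$ is served at the type-2 arrivals and at the type-1 arrivals that find $Q_1=0$;
\item $Q_3$ is served at the type-2 arrivals that find $Q_2=0$.
\end{itemize}
By Lemma~\ref{lem:compare}, applied in this order, these service times include all admissions. The joint law of the queues does not depend on $h$.

The chain $(Q_1,Q_2)$ is positive recurrent, because $Q_1/20+Q_2/40$ has drift at most $-0.05$ when it is positive. In its stationary regime, $\Pb\{Q_1>0\}=9/20$. Given the path of $Q_1$, the queue $Q_2$ has arrival rate $20$ and service rate at most $40$, so it is positive with conditional probability at least $1/2$. Flow balance for $Q_2$ gives
\[
20=40\,\Pb\{Q_2>0\}-20\,\Pb\{Q_1>0,Q_2>0\}\le40\,\Pb\{Q_2>0\}-\tfrac92 .
\]
Hence $\Pb\{Q_2=0\}\le31/80$. The long-run service rate of $Q_3$ is thus at most $7.75$, which is less than its arrival rate $8$. So $\Pb\{Q_3(0)>0\}\to1$ as $T\to\infty$. It follows that $x_4\le20\,\Pb\{\text{group 3 is full}\}\to0$ as $h\to\infty$.

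Apply Lemma~\ref{lem:power} with the ranking of $\phi$. Then $\liminf_h\eta_h^\psi/\eta_h^{\rm PAS}\ge1/(2\zeta)$, which proves the proposition.

For the comments in Section~\ref{sec:pas}, note that under $\psi$ type~2 enters group~2 at rate at least $12.25-o(1)$. So type~1 is admitted at rate at most $16.75+o(1)$, and the total throughput is at most $36.75+o(1)$. Under $\phi$, the throughput tends to $38$. Now choose the power rates so that PAS is $\psi$ and all ratios $\varepsilon_k^0/\varepsilon_k$ are close to $1$. Then PAS loses more than $3\%$ at all large scales.

\section{Proofs of Proposition~\ref{prop:lower} and Corollary~\ref{cor:red}}\label{app:lower}

Every admitted job fills a vacancy created by an earlier tick. While that vacancy waited, all jobs that could have used it were also admitted, and they need ticks of their own. We show that there are rarely enough ticks to explain a long period without blocking.

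Put $g=(\sqrt5-1)/2$, so that $g^2+g=1$ and $\alpha_0=g^5$. Put $q=g^2$ and $\kappa=g^3=1/(2+\sqrt5)$.

We use the Mecke equation~\cite[Ch.~4]{lp}. For a Poisson process $\Xi$ with diffuse $\sigma$-finite intensity $\rho$ and a measurable $f\ge0$, it states that
\[
\E\sum_{v_1,\ldots,v_b\in\Xi\text{ distinct}}f\bigl(v_1,\ldots,v_b,\Xi\setminus\{v_1,\ldots,v_b\}\bigr)=\int\E f(v_1,\ldots,v_b,\Xi)\,d\rho^{\otimes b}.
\]

\subsection{Covers}

The jobs form a Poisson process $\Pi$ on $\J\times\mathbb R$. Its intensity $\nu$ is $\lambda_j$ times Lebesgue measure on $\{j\}\times\mathbb R$. A \emph{region} is a finite union of sets $\{j\}\times I$, where $I$ is a bounded interval.

Let $\Xi$ be the process of ticks. Give each tick of group $k$ at time $t$ an independent \emph{site} $(i,t)$, where $i\in\J_k$ has probability $\lambda_i/\Lambda_k$. Sites do not affect the farm. On $\{i\}\times\mathbb R$ they have rate $a_i\lambda_i\le\alpha_0\lambda_i$. For a region $O$, let $\Pi(O)$ and $\Xi(O)$ count the jobs and the sites in $O$. These are independent Poisson variables, so
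\begin{equation}\label{eq:area}
\E\bigl[g^{\Pi(O)}q^{-\Xi(O)}\bigr]\le\exp\Bigl\{-\nu(O)\bigl[1-g-\alpha_0(q^{-1}-1)\bigr]\Bigr\}=e^{-\kappa\nu(O)},
\end{equation}
because the bracket equals $g^2-g^4=g^3$.

A tick $v$ of group $k$ at time $t$ \emph{fits} a point $p=(j,t')$ if $j\in\J_k$ and $t<t'$. In that case, let $\operatorname{Box}(v,p)=\J_k\times[t,t')$. This set contains the site of $v$.

Let $O$ be a region and let $U\subset O$ be finite. A \emph{cover} of $(O,U)$ consists of a finite set $Y$ with $U\subset Y\subset U\cup(\Pi\setminus O)$, together with an assignment of distinct ticks to some of the points of $Y$. Whenever $v$ is assigned to $p$, we require that
\begin{itemize}
\item $v$ fits $p$ and has its site outside $O$, and
\item every point of $\Pi$ in $\operatorname{Box}(v,p)\setminus O$ belongs to $Y$.
\end{itemize}
The \emph{deficit} of a cover is the number of points of $Y$ that have no tick. Let $N(O,U)$ be the least deficit. It depends only on the jobs outside $O$ and the ticks with sites outside $O$.

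\begin{lemma}\label{lem:cover}
If the level is at most $\alpha_0$, then $\E q^{N(O,U)}\le g^{|U|}$ for all deterministic $O$ and $U$.
\end{lemma}
\begin{IEEEproof}
Let $N_n(O,U)$ be the least deficit among covers with $|Y|\le n$. It is $\infty$ if there is no such cover, and we set $q^\infty=0$. By monotone convergence, it suffices to prove the bound for each $N_n$. We use induction on $n$, for all $O$ and $U$ at once. The cases $U=\emptyset$ and $n=0$ are trivial.

Otherwise, fix $p=(j,t')\in U$ and put $U'=U\setminus\{p\}$. For each tick $v$ that fits $p$ and has its site outside $O$, let $\Delta_v=\operatorname{Box}(v,p)\setminus O$. Write
\[
N=N_n(O,U),\qquad N'=N_{n-1}(O,U'),\qquad N^v=N_{n-1}\bigl(O\cup\Delta_v,\ U'\cup(\Pi\cap\Delta_v)\bigr).
\]
We claim that
\begin{equation}\label{eq:recursion}
q^N\le q\cdot q^{N'}+(1-q)\sum_vq^{N^v-(\Xi(\Delta_v)-1)}.
\end{equation}

Assume $N<\infty$, and take a cover that attains $N$. Since $p\in O$, no box condition involves $p$. Deleting $p$ therefore leaves a cover of $(O,U')$. If $p$ has no tick, then $N\ge N'+1$ and \eqref{eq:recursion} holds.

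If $p$ has tick $v$, then $N\ge N'$, and $Y$ contains $\Pi\cap\Delta_v$. Delete $p$, and cancel the assignments of the other ticks with sites in $\Delta_v$. There are at most $\Xi(\Delta_v)-1$ of them. What remains is a cover of the pair that defines $N^v$, so $N\ge N^v-(\Xi(\Delta_v)-1)$. Applying these two lower bounds on $N$ to the two terms of $q^N=q\cdot q^N+(1-q)q^N$ proves \eqref{eq:recursion}.

We now take expectations. The induction hypothesis gives $\E q^{N'}\le g^{|U|-1}$. The Mecke equation turns the sum in \eqref{eq:recursion} into the integral of $\E q^{N^v-\Xi(\Delta_v)}$ over deterministic $v$. Condition on the jobs and sites in $\Delta_v$. The induction hypothesis and \eqref{eq:area} give
\[
\E q^{N^v-\Xi(\Delta_v)}\le g^{|U|-1}\,\E\bigl[g^{\Pi(\Delta_v)}q^{-\Xi(\Delta_v)}\bigr]\le g^{|U|-1}e^{-\kappa\nu(\Delta_v)} .
\]
For $k\in\K_j$, let $f_k(t)$ be the sum of $\lambda_i$ over those $i\in\J_k$ with $(i,t)\notin O$. Ticks of group $k$ with sites outside $O$ have rate $(c_k/\Lambda_k)f_k(t)$. For such a tick at time $t$, we have $\nu(\Delta_v)=\int_t^{t'}f_k(u)\,du$. The integral of $e^{-\kappa\nu(\Delta_v)}$ over $v$ is therefore
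\[
\sum_{k\in\K_j}\frac{c_k}{\Lambda_k}\int_{-\infty}^{t'}f_k(t)\exp\Bigl\{-\kappa\int_t^{t'}f_k(u)\,du\Bigr\}dt\le\frac{a_j}{\kappa}\le g^2 .
\]
Altogether, $\E q^N\le g^{|U|-1}\bigl(q+(1-q)g^2\bigr)=g^{|U|-1}(g^2+g^3)=g^{|U|}$.
\end{IEEEproof}

\subsection{Idle Servers}

Fix a server of group $k$. For $t>0$, let $O_t=\J_k\times[-t,0)$, and let $\mathcal C_t$ be the event $N(O_t,\Pi\cap O_t)\le\Xi(O_t)$. By Markov's inequality, Lemma~\ref{lem:cover} and \eqref{eq:area},
\begin{equation}\label{eq:tail}
\Pb(\mathcal C_t)\le\E q^{N(O_t,\Pi\cap O_t)-\Xi(O_t)}\le e^{-\kappa\Lambda_kt}.
\end{equation}

Start the farm with all buffers full at time $-T$. Every later vacancy is created by a tick. We say that an admitted job fills the oldest vacancy on its server. Suppose that our server is idle at time $0$. It then has $B_k$ unfilled vacancies, created by $B_k$ of its ticks. Let $-t$ be the time of the earliest of these ticks. No job in $O_t$ was blocked.

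Let $Y$ be the set of all jobs admitted in $(-T,0)$. Assign to each job the tick whose vacancy it filled, unless that tick has its site in $O_t$. No job is blocked while a vacancy available to it is waiting, so the box conditions hold. This is thus a cover of $(O_t,\Pi\cap O_t)$. It uses none of the $B_k$ ticks, and its deficit is at most the number of other ticks with sites in $O_t$. Hence $\mathcal C_t$ holds after the $B_k$ ticks are deleted from $\Xi$.

Sum over all sets of $B_k$ ticks of the server. The Mecke equation and \eqref{eq:tail} give
\[
\Pb\{\text{idle at time }0\}\le\int_0^\infty\Bigl(\frac{\mu_k}{h}\Bigr)^{B_k}\frac{t^{B_k-1}}{(B_k-1)!}\,e^{-\kappa\Lambda_kt}\,dt=\Bigl(\frac{\mu_k}{\kappa h\Lambda_k}\Bigr)^{B_k}.
\]
Letting $T\to\infty$ proves the upper bound in \eqref{eq:idle}.

For the lower bound, merge the ticks of the server with the arrivals of the types in $\J_k$. If the last $B_k$ events were all ticks, the server is idle. This has the probability stated in \eqref{eq:idle}.

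For Corollary~\ref{cor:red}, regard the class-$k$ arrivals as the ticks of group $k$. Regard the potential completions at server $j$, which form a Poisson process of rate $\lambda_j$, as the jobs of type $j$. By work conservation, a potential completion removes a compatible customer whenever one is present. The cover above therefore shows that, if a class-$k$ customer who arrived at time $-t$ is still present at time $0$, then $\mathcal C_t$ holds with that arrival deleted. The mean number of class-$k$ customers is thus at most $c_k\int_0^\infty e^{-\kappa\Lambda_kt}dt=c_k/(\kappa\Lambda_k)$.

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Consider a farm, a policy for each scale, and a type $d$. Let $D_h$ be the stationary time since the last blocked job of type $d$. Define the \emph{strength} of $d$ as
\[
\sigma=\sup_{\tau>0}\ \liminf_{h\to\infty}\ \E\min\{\lambda_dD_h,\tau\}.
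\]
Since $D_h$ is at least the time since the last arrival of type $d$, we have $\sigma\ge1$.

\begin{lemma}\label{lem:step}
Let $F$ have level less than $\alpha$, and let type $d$ have rate $1$ and strength $\sigma$. Let $s,y,\beta$ be positive rationals with $s<\sigma$ and $y/s+\beta<\alpha$, and put $r=e^{-y}$. Form $F[n,\ell,\lambda_0]$ with $\ell=y/(ns)$ and $\lambda_0=1/n$. Add a group $G$ of capacity $\beta\lambda_0$ that is available only to type $0$. For large $n$, the level is less than $\alpha$. Under the linked policy:
\begin{enumerate}
\item[(a)] if $\beta<r$, the strength $\sigma_n$ of type $0$ satisfies $\liminf_n\sigma_n\ge r/(r-\beta)^2$;
\item[(b)] if $\beta>r$, then $\limsup_hx_G<1$ for large $n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The bound on the level follows from $a_0\le y/s+\beta$ and $\ell\to0$.

Choose $\tau$ with $\liminf_h\E\min\{D_h,\tau\}>s$. For each large $h$, choose $\tau_h\le\tau$ with $\E\min\{D_h,\tau_h\}=s$. Let $W_i(t)$ be the smaller of $\tau_h$ and the time since copy $i$ last passed a job of type $d_i$ on to its link. The processes $W_i$ are independent and stationary, with mean $s$.

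Call a time $t$ \emph{exposed} if, for every $i$, the link $L_i$ has no tick in $(t-W_i(t),t)$. The set of exposed times is independent of the type-$0$ arrivals and of the ticks of $G$. Suppose that a job of type $0$ arrives at an unexposed time, with no other type-$0$ arrival in the preceding time $\tau$. Then some link has ticked and has admitted nothing since, so the job enters a link.

If $t_1,\ldots,t_m$ are pairwise more than $\tau$ apart, then
\begin{equation}\label{eq:exposed}
\Pb\{t_1,\ldots,t_m\text{ are exposed}\}=\Bigl(\E e^{-\ell\sum_uW_1(t_u)}\Bigr)^n=\Bigl(1-\frac{my}{n}+O(n^{-2})\Bigr)^n\to r^m
\end{equation}
as $n\to\infty$. For fixed $m$, the convergence is uniform in the times and in all large $h$, because $W_1\le\tau$.

The fraction of type-$0$ jobs that reach $G$ is at most $\Pb\{0\text{ is exposed}\}+\lambda_0\tau$, which tends to $r$ as $n\to\infty$. This fraction is at least $\beta x_G$, which proves (b).

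For (a), measure time in units of $1/\lambda_0$, and fix a window $[-T,0]$ in these units. As $n\to\infty$, with probability tending to one, no type-$0$ arrival in the window is within $\lambda_0\tau$ of the preceding one. By \eqref{eq:exposed} and inclusion--exclusion, the exposure indicators of the arrivals converge in law to independent Bernoulli variables with mean $r$. So the exposed arrivals in the window converge in total variation, uniformly in large $h$, to a Poisson process of rate $r$. They are independent of the ticks of $G$, which have rate $\beta$.

Serve the comparison queue of $G$ at the exposed arrivals. Letting $h\to\infty$ and then $n\to\infty$, it becomes an M/M/1 queue with arrival rate $\beta$ and service rate $r$, started empty at time $-T$. By Lemma~\ref{lem:compare}, outside an event of vanishing probability, a type-$0$ job in the window can be blocked only at a service time that finds this queue empty. We call such a service time \emph{unused}. Now let $T\to\infty$, and then remove the truncation in the definition of strength. This shows that $\liminf_n\sigma_n$ is at least the mean time since the last unused service time in the stationary M/M/1 queue.

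By stationarity, this mean equals the mean time until the next unused service time. From queue length $Q$, that is the time for a random walk with drift $-(r-\beta)$ to fall by $Q+1$. Since $\E Q=\beta/(r-\beta)$, the mean is $(\E Q+1)/(r-\beta)=r/(r-\beta)^2$.
\end{IEEEproof}

Fix $\alpha>\alpha_1$, and let $\overline\sigma$ be the supremum of the strengths that occur in farms of level less than $\alpha$. Lemma~\ref{lem:step}(a), with $s=1/2$, $\beta=1/4$ and small $y$, gives $\overline\sigma\ge16/9>25/16$.

Suppose that $\overline\sigma<\infty$. Consider the values
\[
s=\overline\sigma,\qquad y=\ln(16\overline\sigma/25)>0,\qquad\beta=e^{-y}/5 .
\]
They satisfy $r/(r-\beta)^2=\overline\sigma$ and
\[
\frac ys+\beta=\frac{(16y+5)e^{-y}}{25}\le\alpha_1<\alpha,
\]
since the middle expression is largest at $y=11/16$. Increase $\beta$ slightly, and then move to nearby rational values with $s<\overline\sigma$. We still have $y/s+\beta<\alpha$ and $\beta<r$, and now $r/(r-\beta)^2>\overline\sigma$. Lemma~\ref{lem:step}(a) then contradicts the definition of $\overline\sigma$.

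Hence $\overline\sigma=\infty$. Lemma~\ref{lem:step}(b), with $\beta=1/4$, $y=2$ and large $s$, proves the proposition.

\section{Proof of Theorem~\ref{thm:main}(iii)}\label{app:hard}

We reduce from satisfiability. Take a formula in conjunctive normal form with $m$ variables. Add the clause $z\vee\neg z$ for each variable $z$, and let $M\ge m$ be the resulting number of clauses. Put $\gamma=1/(10m)$.

\subsection{Construction}

We create the following groups and types:
\begin{itemize}
\item one group $G$ of capacity $1$;
\item for each literal, a group of capacity $1$, and a \emph{private} type of rate $1-2\gamma$ that can use only this group;
\item for each variable, a \emph{sink} group of capacity $1/\gamma-1+\gamma$, and a \emph{switch} type of rate $1/\gamma$ that can use the sink and the variable's two literal groups;
\item for each clause, a type of rate $\gamma/M$ that can use $G$ and the groups of the clause's literals.
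\end{itemize}
Let $\Gamma'=O(m^2)$ be the total capacity of these groups.

Add the farm $F_n$ of Lemma~\ref{lem:shield}, with all its rates multiplied by one factor so that $\lambda_0=\Gamma'/\beta$. Make all the groups listed above available to type $0$. Each of them now has $\Lambda_k\ge\lambda_0$, so together they contribute at most $\beta$ to any $a_j$. The level is therefore less than $\alpha$. Choose the power consumption rates by Lemma~\ref{lem:power}, with $G$ ranked last. We fix $n$ and $\zeta$ at the end.

\subsection{Unsatisfiable Formulas}

Fix any scale and any policy. Let $w$ be the probability that all literal groups of a given clause are full. When they are full and $G$ is not, a job of that clause must enter $G$. Hence $(\gamma/M)(w-x_G)\le x_G$, and so
\[
w\le\overline w:=20M^2x_G .
\]

Fix a variable. Let $p$ and $p'$ be the probabilities that its two literal groups are not full, and let $w$ be the probability that both are full. The added clause gives $w\le\overline w$. The two private types and the switch type can be admitted only to these two groups and the sink. Flow balance therefore gives
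\[
(1-2\gamma)(p+p')+\frac{1-w}{\gamma}\le1+\frac1\gamma+\gamma .
\]
Since $p+p'\le2$, it follows that $p+p'\le1+5\gamma+w/\gamma$. The probability that neither literal group is full is thus
\[
p+p'-1+w\le5\gamma+(1+1/\gamma)\overline w .
\]

Consider a state in which every variable has a full literal group and every clause has a literal group that is not full. Setting a literal to true when its group is not full then gives a satisfying assignment. If the formula is unsatisfiable, there is no such state. The union bound gives
\[
1\le m\bigl(5\gamma+(1+10m)\overline w\bigr)+M\overline w\le\tfrac12+12M^2\overline w .
\]
Hence $x_G\ge1/(480M^4)$. By \eqref{eq:power},
\begin{equation}\label{eq:no}
\Gamma/\eta^*\ge1/(480M^4).
\end{equation}

\subsection{Satisfiable Formulas}

Fix a satisfying assignment, and use the linked policy in $F_n$. A switch job tries the group of the false literal, then the sink, and then the group of the true literal. A clause job tries the groups of its true literals first. All remaining choices are made in a fixed order.

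Work on $[-\tau,0]$, on the event that the links are never all full in this interval. No job of type $0$ then enters the groups built from the formula. For each variable, we apply Lemma~\ref{lem:compare} three times.

First, serve the comparison queue of the false literal's group at its switch and private arrivals and at all clause arrivals. This is an M/M/1 queue with arrival rate $1$ and service rate $1/\gamma+1-\gamma$. The switch arrivals that find it empty have long-run rate
\[
\frac1\gamma\Bigl(1-\frac1{1/\gamma+1-\gamma}\Bigr)<\frac1\gamma-\frac1{1+\gamma}<\frac1\gamma-1+\gamma .
\]

Second, serve the comparison queue of the sink at these arrivals. Its arrival rate exceeds its long-run service rate. It is therefore positive throughout $[-\tau/2,0]$ with probability tending to one as $\tau\to\infty$. In that case, no switch job enters the true literal's group during $[-\tau/2,0]$.

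Third, start the comparison queue of the true literal's group at time $-\tau/2$, and serve it at its private arrivals and at all clause arrivals. It has arrival rate $1$ and service rate $1-\gamma$. So it is positive at time $0$ with probability tending to one as $\tau\to\infty$.

Let $h\to\infty$ in $H$, and then let $\tau\to\infty$. By \eqref{eq:shield}, the probability that all links are full or some true literal's group is full has upper limit at most $(1-\delta)^n$. Jobs enter $G$ only in such states, and the types that can use $G$ have total rate $\lambda_0+\gamma$. Hence $\limsup_{h\in H}x_G\le(\lambda_0+\gamma)(1-\delta)^n$. By \eqref{eq:power},
\begin{equation}\label{eq:yes}
\Gamma/\eta^*\le2(\lambda_0+\gamma)(1-\delta)^n+2\zeta .
\end{equation}

The farm $F$ and the numbers $\beta$ and $\delta$ depend only on $\alpha$, and $\lambda_0=O(m^2)$. Given $C\ge1$, take $\zeta=1/(2000\lceil C\rceil M^4)$ and a suitable $n=O(\log(2CM))$. The bounds \eqref{eq:no} and \eqref{eq:yes} then differ by a factor greater than $C$. The farm is constructed in polynomial time and $C$ is arbitrary, so (iii) follows.

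\begin{thebibliography}{99}
\bibitem{shehabi} A.~Shehabi \emph{et al.}, ``United States data center energy usage report,'' Lawrence Berkeley National Laboratory, 2016.
\bibitem{fm} J.~Fu and B.~Moran, ``Energy-efficient job-assignment policy with asymptotically guaranteed performance deviation,'' arXiv:1910.06567, 2019.
\bibitem{fu2016} J.~Fu, B.~Moran, J.~Guo, E.~W.~M. Wong, and M.~Zukerman, ``Asymptotically optimal job assignment for energy-efficient processor-sharing server farms,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~34, no.~12, 2016.
\bibitem{whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.
\bibitem{ww} R.~R. Weber and G.~Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol.~27, no.~3, 1990.
\bibitem{fu2021} J.~Fu, X.~Wang, Z.~Wang, and M.~Zukerman, ``A restless bandit model for energy-efficient job assignments in server farms,'' arXiv:2112.06275, 2021.
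\bibitem{hong} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits,'' arXiv:2402.05689, 2024.
\bibitem{pt} C.~H. Papadimitriou and J.~N. Tsitsiklis, ``The complexity of optimal queuing network control,'' \emph{Math. Oper. Res.}, vol.~24, no.~2, 1999.
\bibitem{yan} C.~Yan and S.~M. Varma, ``Impatience makes matching NP-hard,'' arXiv:2611.20234, 2026.
\bibitem{gardner} K.~Gardner, S.~Zbarsky, S.~Doroudi, M.~Harchol-Balter, E.~Hyyti\"a, and A.~Scheller-Wolf, ``Queueing with redundant requests: Exact analysis,'' \emph{Queueing Syst.}, vol.~83, 2016.
\bibitem{bonald} T.~Bonald and C.~Comte, ``Balanced fair resource sharing in computer clusters,'' \emph{Perform. Eval.}, vol.~116, 2017.
\bibitem{survey} E.~Anton, U.~Ayesta, M.~Jonckheere, and I.~M. Verloop, ``A survey of stability results for redundancy systems,'' arXiv:2103.10942, 2021.
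\bibitem{anton} E.~Anton, U.~Ayesta, M.~Jonckheere, and I.~M. Verloop, ``On the stability of redundancy models,'' arXiv:1903.04414, 2019.
\bibitem{mt} R.~A. Moser and G.~Tardos, ``A constructive proof of the general Lov\'asz local lemma,'' \emph{J. ACM}, vol.~57, no.~2, 2010.
\bibitem{shearer} J.~B. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol.~5, no.~3, 1985.
\bibitem{sly} A.~Sly, ``Computational transition at the uniqueness threshold,'' in \emph{Proc. IEEE FOCS}, 2010.
\bibitem{lp} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\end{thebibliography}

\end{document}
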